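# Counting modes and curvature bumps of homoscedastic Gaussian mixtures in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A univariate mixture of $N$ Gaussians with a common variance has at most $N$ modes and $N$ bumps. We show that in every fixed dimension $d$, a mixture of $N$ Gaussians with identity covariance can have at least $c_dN^{\lceil d/2\rceil}$ modes, lying in distinct concave bumps. Another such mixture has as many Laplacian bumps. In particular, quadratic growth occurs in $\mathbb R^3$. The exponent is optimal for features of polynomially small relative depth when the centres have polynomial size. Indeed, if the centres have norm at most $D$, there are $O\big(N^{\lceil d/2\rceil}\log^{2d}(ND/\varepsilon)\big)$ features at resolution $\varepsilon$. The same bound holds for the expected number of all critical points after a random exponential tilt of size $\varepsilon$ of the weights. For Gaussian kernel density estimators with $n$ equally weighted points, the count at resolution $\varepsilon$ is $O(n\log^d(n/\varepsilon))$, yet the total number of modes can exceed $cn^{4/3}$ when $d\ge4$.

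**Keywords:** bump hunting, concavity, Gaussian mixture, kernel density estimation, Laplacian, number of modes.

## 1. Introduction

Bumps in a probability density function are sought because they suggest distinct subpopulations [7, 9]. For univariate Gaussian components with a common variance, this reading is justified: a mixture has no more modes, and no more intervals of concavity, than components.

Consider now two bivariate Gaussian clouds that meet at an angle. Chacón and Fernández Serrano [6, Fig. 2], in developing multivariate curvature bumps, display a third concave bump where the clouds interact. It corresponds to no component. Extra modes also occur, even when all components are translates of one spherical Gaussian [5]. To interpret a multivariate bump count, one must therefore know how many bumps the interaction of components can create.

### 1.1. Goals

We study this question for mixtures with a common covariance matrix. The dimension $d$ is fixed and the number $N$ of components grows.

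*Contributions.* The main results are:

- Mixtures with at least $c_dN^{\lceil d/2\rceil}$ modes, concave bumps or Laplacian bumps (Theorem 1).
- An upper bound for features at a prescribed resolution. It matches up to logarithms when the centres and the inverse resolution have polynomial size (Theorem 2 and Corollary 1).
- The same upper bound for all critical points, on average over a small perturbation of the weights (Theorem 2).
- For Gaussian kernel density estimators (KDEs), a nearly linear bound at polynomial resolution, and samples of size $n$ in $\mathbb R^4$ producing $cn^{4/3}$ modes in total (Theorems 3 and 4).

### 1.2. Related work

In 1980, Good and Gaskins defined bumps through concavity [9]. In 1981, Silverman proved that the number of modes of a univariate Gaussian KDE is monotone in the bandwidth [15]. The underlying variation-diminishing property also gives the univariate bounds above.

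In 2003, Carreira-Perpiñán and Williams described isotropic mixtures with $d+1$ components and $d+2$ modes [5]. In 2005, Ray and Lindsay located all critical points of a Gaussian mixture on a ridgeline manifold [14]. In 2013, Edelsbrunner, Fasy and Rote obtained superlinearly many modes from Cartesian products, whose dimension grows with the number of components [8]. In 2020, Améndola, Engström and Haase obtained order $N^d$ modes in fixed dimension by using *different* covariance matrices [1]. For a common covariance in fixed dimension, we know of no earlier superlinear lower bound.

The general upper bounds in [1], and the 2026 refinements by Nguyen [13], come from fewnomial theory and grow faster than exponentially in $N$. Also in 2026, Améndola and Rodriguez showed that a Gaussian mixture has finitely many modes [2].

We borrow two ideas. The exponent $\lceil d/2\rceil$ is that of Voronoi and power diagrams [3, 10], and our passage to odd dimensions imitates the classical configuration of sites on a circle and on its axis. Counting robust topological features through local polynomial approximation goes back to Yomdin [16] and was developed by Buhovsky et al. [4].

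### 1.3. Outline

Section 2 defines the quantities to be counted. Section 3 states the results. Section 4 gives an explicit trivariate example and a lower bound on the number of components. Section 5 discusses what remains open. All proofs are in the supplementary material.

## 2. Methods

Write $\varphi(x)=e^{-|x|^2/2}$ in any dimension. By a *mixture* we mean a function

$$
f(x)=\sum_{i=1}^N w_i\,\varphi(x-X_i),\qquad w_i>0,\quad X_i\in\mathbb R^d. \tag{1}
$$

Nothing below depends on the normalization of $f$. A linear change of variables reduces any common covariance matrix to (1) and preserves modes and concavity. Laplacians and distances refer to these standardized coordinates. After rescaling by the bandwidth, a Gaussian KDE is the case of equal weights.

The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change between occurrences.

### 2.1. Modes and curvature bumps

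A *mode* is a local maximum point. The relative Hessian of $f$ is

$$
H_f(x)=\frac{\mathrm D^2f(x)}{f(x)}=\sum_{i=1}^N\frac{w_i\varphi(x-X_i)}{f(x)}\,(x-X_i)(x-X_i)^\top-I. \tag{2}
$$

Let $\lambda_1$ denote the largest eigenvalue. We count connected components of the sets introduced in [6]. A *concave bump* is a component of $\{\lambda_1(H_f)\le0\}$, and a *Laplacian bump* is a component of $\{\operatorname{tr}H_f\le0\}$.

Every mode lies in a concave bump, and every concave bump lies in a Laplacian bump. By (2), each point of a Laplacian bump is within distance $\sqrt d$ of some centre $X_i$.

### 2.2. Resolution

The *depth* of a concave bump is the maximum of $-\lambda_1(H_f)$ on it. For a Laplacian bump we use $-\operatorname{tr}H_f$. Let $\mathsf B^\lambda_\varepsilon(f)$ and $\mathsf B^\Delta_\varepsilon(f)$ be the respective numbers of bumps of depth at least $\varepsilon$.

Two modes $x,x'$ are *$\varepsilon$-separated* if every path between them contains a point where

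$$
\log f\le\min\{\log f(x),\log f(x')\}-\varepsilon .
$$

Let $\mathsf M_\varepsilon(f)$ be the largest number of pairwise $\varepsilon$-separated modes.

Instead of discarding shallow modes, one can perturb the parameters. For $a\in\mathbb R^d$, let $f_a$ be the mixture with centres $X_i$ and weights $w_ie^{a\cdot X_i}$. Then

$$
e^{a\cdot x}f(x)=e^{|a|^2/2}f_a(x-a). \tag{3}
$$

Let $\mathsf A_\varepsilon(f)$ be the expected number of *all* modes of $f_a$ when $a$ is uniform on $\{|a|\le\varepsilon\}$.

## 3. Asymptotics

### 3.1. Lower bound

The construction starts from three planar components, centred at $(0,\frac12)$ and $(\pm\sqrt2,-\frac12)$. Their sum has a ridge that is curved and almost level.

**Lemma 1.** *Give $u$ degree one and $v$ degree two. The mixture*

$$
G(u,v)=\tfrac12\,\varphi(u,v)\big(e^{v/2}+e^{-v/2}\cosh(\sqrt2\,u)\big)
$$

*has the Taylor expansion*

$$
G(u,v)=1-\tfrac38\big(v+\tfrac13u^2\big)^2+\text{terms of degree at least six}.
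$$

Near the origin, a remote component behaves like the exponential of a steep linear function. Its restriction to a curved ridge is a narrow peak. Each remote component can therefore create a mode on the ridge, and products of ridges multiply the number of modes while only adding remote components.

**Theorem 1.** *Fix $d\ge1$. For all sufficiently large $N$ there are mixtures $f$ and $\tilde f$, each with at most $N$ components and centres of norm at most $N^{11}$, such that for all $0<\varepsilon\le N^{-21}$,*

$$
\min\big\{\mathsf M_\varepsilon(f),\ \mathsf A_\varepsilon(f),\ \mathsf B^\lambda_\varepsilon(f),\ \mathsf B^\Delta_\varepsilon(\tilde f)\big\}\ \ge\ cN^{\lceil d/2\rceil}.
$$

*Moreover, at least $cN^{\lceil d/2\rceil}$ modes of $f$ lie in distinct concave bumps.*

### 3.2. Upper bound

A *cell* is a compact convex polytope in $\mathbb R^d$ with nonempty interior and at most $2d+2$ facets. A *model* for $f$ on a cell $K$, of degree $r\ge1$ and accuracy $\delta$, is a function $g=q+\log P$ such that:

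- $q$ is a quadratic polynomial;
- $P$ is a polynomial of degree at most $r$ that is positive on $K$;
- $|\partial^\alpha(g-\log f)|\le\delta$ on $K$ for all $|\alpha|\le2$.

**Lemma 2.** *Let $N,D\ge2$ and $0<\delta<\frac12$, and suppose $|X_i|\le D$ in (1). The ball $\{|x|\le D+d\}$ is covered by at most $CN^{\lceil d/2\rceil}(\log D)^d$ cells contained in $\{|x|\le CD\}$. On each of them, $f$ has a model of accuracy $\delta$ and degree at most $C\log(ND/\delta)$.*

**Lemma 3.** *Let $0<\varepsilon<\frac12$. Let $\Gamma\ge2$ bound both the diameter of a cell $K$ and the first and second derivatives of $\log f$ on $K$. Suppose $f$ has a model on $K$ of degree $r$ and accuracy $\delta\le c_0(\varepsilon/\Gamma)^{2d}$, where $c_0=c_0(d)>0$ is sufficiently small. Then each of the following is at most $Cr^d$:*

1. *the number of concave bumps, or of Laplacian bumps, that reach depth $\varepsilon$ at a point of $K$;*
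2. *the size of any family of pairwise $\varepsilon$-separated modes in $K$;*
3. *the mean, over $|a|\le\varepsilon$, of the number of solutions of $\nabla\log f=-a$ in $K$.*

Together, the two lemmas give a bound with no restriction on the weights.

**Theorem 2.** *Let $N,D\ge2$ and $0<\varepsilon<\frac12$. For every mixture (1) with $|X_i|\le D$, each of $\mathsf M_\varepsilon(f)$, $\mathsf A_\varepsilon(f)$, $\mathsf B^\lambda_\varepsilon(f)$ and $\mathsf B^\Delta_\varepsilon(f)$ is at most*

$$
CN^{\lceil d/2\rceil}(\log D)^d\log^d(ND/\varepsilon).
$$

*The bound on $\mathsf A_\varepsilon(f)$ remains valid if all critical points are counted.*

Theorems 1 and 2 immediately determine the growth exponent.

**Corollary 1.** *Fix $d\ge1$ and $\beta\ge21$, and let $\varepsilon=N^{-\beta}$. Consider mixtures with at most $N$ components and centres of norm at most $N^\beta$. For large $N$, the supremum of each of the four counts over these mixtures lies between*

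$$
cN^{\lceil d/2\rceil}\qquad\text{and}\qquad CN^{\lceil d/2\rceil}(\beta\log N)^{2d}.
$$

### 3.3. Kernel estimators

When the weights are comparable, the dimension affects only the logarithmic factor, and the spread of the centres plays no role.

**Theorem 3.** *Let $N\ge2$ and $0<\varepsilon<\frac12$, and put $\kappa=\max_{i,j}w_i/w_j$. Each of $\mathsf M_\varepsilon(f)$, $\mathsf B^\lambda_\varepsilon(f)$ and $\mathsf B^\Delta_\varepsilon(f)$ is at most $CN\log^d(N\kappa/\varepsilon)$. For a Gaussian KDE of $n$ points, the bound is $Cn\log^d(n/\varepsilon)$ at every bandwidth.*

The dependence on $\varepsilon$ cannot be removed in general. To show this with equal weights, we adjust positions by a classical device based on self-inversive polynomials.

**Lemma 4.** *Let $p_1,\dots,p_J\in\mathbb C$ satisfy $\sum_j|p_j|\le\frac12$, and let $M=2J+1$. There are $M$ distinct points $e^{i\alpha_\nu}$ such that $\sum_\nu e^{-ij\alpha_\nu}=p_j$ for $1\le j\le J$. They can be chosen so that all their power sums depend continuously on $(p_1,\dots,p_J)$.*

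**Theorem 4.** *Let $d\ge4$. For all sufficiently large $n$ and any prescribed bandwidth, there are $n$ distinct points in $\mathbb R^d$ whose Gaussian KDE has at least $cn^{4/3}$ modes.*

## 4. Application

**A trivariate mixture.** Let $R=m^{10}$. Put $\mu_j=1$ for even $j$ and $\mu_j=\frac1{10}$ for odd $j$. Consider the planar mixture

$$
G(u,v)+R^{-2}\varphi(u,v)\sum_{j=0}^{2m}\mu_j\exp\Big(Rv+\tfrac{20}3j\sqrt R\,u-\tfrac{100}3j^2\Big).
$$

Its last $2m+1$ centres lie on the line $v=R$. Place all the centres in $\mathbb R^3$, keeping their weights, and rotate the three components of $G$ about that line through all multiples of $2\pi/m$. The result has $5m+1$ components. For large $m$, the proof of Theorem 1 shows that it has at least $m^2$ modes in distinct concave bumps.

**Evidence for components.** Suppose a mixture with centres of norm at most $D$, where $D\ge2$, has $B\ge2$ concave or Laplacian bumps of depth at least $\varepsilon\in(0,\frac12)$. Treating the cases $N\ge B$ and $N<B$ separately, Theorem 2 gives

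$$
N\ \ge\ c\left(\frac{B}{\log^{2d}(BD/\varepsilon)}\right)^{1/\lceil d/2\rceil}.
$$

Thus, at polynomial spread and resolution, bivariate bumps certify almost as many components. Trivariate bumps certify only about the square root of their number, and Theorem 1 shows that this exponent cannot be improved.

## 5. Discussion

The univariate correspondence between bumps and components fails by a power of $N$ from dimension three onwards, even for translates of a single Gaussian. In the plane it survives up to logarithms in the regime of Corollary 1.

The examples of Theorem 1 have very unequal weights, and their bumps lie where the density is very low. For $d\ge3$, Theorem 3 shows that such unequal weights are unavoidable at polynomial resolution: $\log\kappa$ must be at least a power of $N$. Theorem 4 shows that equal weights still allow superlinear growth, through much shallower modes.

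We have not proved a polynomial upper bound for the total number of modes of *every* mixture. By Theorem 2, if the centres have polynomial size, any substantial excess over $N^{\lceil d/2\rceil}$ disappears under most polynomially small tilts. Whether such an excess can occur is left open, as is the exact exponent for equal weights.

## References

1. Améndola, C., Engström, A. and Haase, C. (2020). Maximum number of modes of Gaussian mixtures. *Inf. Inference* 9, 587–600.
2. Améndola, C. and Rodriguez, J. I. (2026). A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558.
3. Aurenhammer, F. (1987). Power diagrams: properties, algorithms and applications. *SIAM J. Comput.* 16, 78–96.
4. Buhovsky, L., Payette, J., Polterovich, I., Polterovich, L., Shelukhin, E. and Stojisavljević, V. (2022). Coarse nodal count and topological persistence. arXiv:2206.06347.
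5. Carreira-Perpiñán, M. Á. and Williams, C. K. I. (2003). An isotropic Gaussian mixture can have more modes than components. Technical report, University of Edinburgh.
6. Chacón, J. E. and Fernández Serrano, J. (2022). Bump hunting through density curvature features. arXiv:2208.00174.
7. Cox, D. R. (1966). Notes on the analysis of mixed frequency distributions. *Br. J. Math. Stat. Psychol.* 19, 39–47.
8. Edelsbrunner, H., Fasy, B. T. and Rote, G. (2013). Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. *Discrete Comput. Geom.* 49, 797–822.
9. Good, I. J. and Gaskins, R. A. (1980). Density estimation and bump-hunting by the penalized likelihood method exemplified by scattering and meteorite data. *J. Amer. Statist. Assoc.* 75, 42–56.
10. Klee, V. (1980). On the complexity of $d$-dimensional Voronoi diagrams. *Arch. Math.* 34, 75–80.
11. McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika* 17, 179–184.
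12. Milnor, J. (1964). On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.* 15, 275–280.
13. Nguyen, H. D. (2026). Bounds on the number of modes of a Gaussian mixture density. arXiv:2605.15531.
14. Ray, S. and Lindsay, B. G. (2005). The topography of multivariate normal mixtures. *Ann. Statist.* 33, 2042–2065.
15. Silverman, B. W. (1981). Using kernel density estimates to investigate multimodality. *J. R. Stat. Soc. B* 43, 97–99.
16. Yomdin, Y. (1985). Global bounds for the Betti numbers of regular fibers of differentiable mappings. *Topology* 24, 145–152.

---

# Supplementary material

## Appendix A. Proofs

### A.1. Lower bound

We repeatedly use that $\varphi(x)e^{x\cdot X}$ is a positive multiple of $\varphi(x-X)$.

**Proof of Lemma 1.** Modulo terms of degree at least six,

$$
G/\varphi=1+\tfrac12u^2+\tfrac18v^2-\tfrac14u^2v+\tfrac1{12}u^4.
$$

To the same order,

$$
\log G=-\tfrac38v^2-\tfrac14u^2v-\tfrac1{24}u^4=-\tfrac38\big(v+\tfrac13u^2\big)^2 .
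$$

Exponentiating gives the claim. ∎

**Proof of Theorem 1.** For $d=1$, take $N$ equally weighted centres spaced $N$ apart. Assume from now on that $k=\lfloor d/2\rfloor\ge1$. Let $m$ be a large integer and $R=m^{10}$.

*Step 1: remote components.* Write $y=(u_1,v_1,\dots,u_k,v_k)\in\mathbb R^{2k}$. Given constants $b,L,H>0$ depending only on $d$, put

$$
\xi_i=\sqrt R\,u_i,\qquad \zeta_i=Rv_i,\qquad \eta_i=\zeta_i+b\xi_i^2 .
$$

We work in the region

$$
U=\{0\le\xi_i\le2mL,\ |\eta_i|\le H\ \text{ for all } i\},
$$

where $u_i^2+|v_i|=O(m^2/R)$. For positive $\mu_j$, bounded in terms of $d$, define

$$
S(\xi)=\sum_{j=0}^{2m}\mu_je^{-b(\xi-jL)^2},\qquad W(y)=\varphi(y)\sum_{i=1}^ke^{\eta_i}S(\xi_i).
$$

Each exponent

$$
\eta_i-b(\xi_i-jL)^2=\zeta_i+2bjL\xi_i-bj^2L^2
$$

is affine in $y$. Hence $W$ is a mixture with $k(2m+1)$ components. The centre indexed by $(i,j)$ has $i$th block $(2bjL\sqrt R,R)$ and all other blocks zero. All these centres lie in the hyperplane $\sum_iv_i=R$.

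*Step 2: modes in $\mathbb R^{2k}$.* Take $b=\frac13$, $L=10$ and $H=34$. Let $\mu_j=1$ for even $j$ and $\mu_j=\frac1{10}$ for odd $j$. Define

$$
f_0(y)=\prod_{i=1}^kG(u_i,v_i)+R^{-2}W(y).
$$

The product is a mixture with $3^k$ components, which we call the *core*. On $U$,

$$
R^2(f_0-1)=\sum_{i=1}^k\Phi(\xi_i,\zeta_i)+O(m^{-4}),\qquad \Phi=-\tfrac38\eta^2+e^\eta S(\xi). \tag{S1}
$$

The error bound also holds for the first two derivatives in the variables $(\xi_i,\zeta_i)$. Indeed, by Lemma 1 the core contributes an error $R^2\,O((m^2/R)^3)=O(m^{-4})$. Replacing $\varphi$ by $1$ in $W$ contributes $O(m^4/R)$, derivatives included.

For odd $j$, let $Q_j=\{|\xi-jL|\le5,\ |\eta|\le1\}$. We have $S\le0.101$ on $Q_j$, and $S\le0.001$ when $|\xi-jL|=5$. Since $0.101\,e<\frac38$, it follows that $\Phi\le0.01$ on $\partial Q_j$. At $\xi=jL$, $\eta=0$, we have $\Phi\ge0.1$.

Consider the $m^k$ disjoint boxes $Q=Q_{j_1}\times\dots\times Q_{j_k}$. At a boundary point of $Q$, one summand in (S1) is at least $0.09$ below its maximum. Therefore

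$$
\max_Q\log f_0\ \ge\ \max_{\partial Q}\log f_0+0.08R^{-2}. \tag{S2}
$$

*Step 3: concave bumps in $\mathbb R^{2k}$.* For odd $j$, let

$$
Q_j^+=\{|\xi-jL|\le10,\ -1\le\eta\le H\}\supset Q_j .
$$

These boxes have disjoint interiors. At a given point of the $(\xi,\zeta)$-plane, consider the vectors $\nu=(0,1)$ and $\tau=(1,-2\xi/3)$. The function $e^\eta S(\xi)$ is a sum of exponentials of affine functions, so it is convex in $(\xi,\zeta)$. Hence

$$
\mathrm D^2\Phi(\nu,\nu)=-\tfrac34+e^\eta S(\xi),\qquad \mathrm D^2\Phi(\tau,\tau)\ge-\tfrac12\eta .
$$

One of these is at least $\frac1{20}$ at every point of $\partial Q_j^+$:

- If $\eta\le-\frac1{10}$, use $\tau$.
- If $\eta>-\frac1{10}$ and $|\xi-jL|=10$, use $\nu$ and $S\ge1$.
- If $\eta=H$, use $\nu$ and $S\ge e^{-100/3}$.

Since $|\tau|=O(m)$, the error in (S1) changes these second derivatives by $O(m^{-2})$. The variables $(\xi_i,\zeta_i)$ are linear in $y$. Thus no concave bump of $f_0$ meets the boundary of a product box $Q^+=Q^+_{j_1}\times\dots\times Q^+_{j_k}$.

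At $\xi=jL$, $\eta=\frac12$, the matrix of $\mathrm D^2\Phi$ in the basis $(\tau,\nu)$ is within $0.01$ of

$$
\operatorname{diag}\big(-\tfrac14,\ -\tfrac34+\tfrac1{10}e^{1/2}\big).
$$

In the original coordinates, the matrix with columns $\tau,\nu$ has norm at most one. Therefore each $Q^+$ contains a point where $\mathrm D^2f_0\preceq-\frac15R^{-2}I$.

*Step 4: the Laplacian construction in $\mathbb R^{2k}$.* Let $\mathcal L=\Delta_y-(d-2k)$, so that

$$
\mathcal L\varphi(y-X)=(|y-X|^2-d)\,\varphi(y-X).
$$

Put $\gamma=\sqrt{(d-k)/k}\ge1$ and $b=1/(2\gamma)$. Choose $L$ with $bL^2/4=3k+1$, and let all $\mu_j=e^{bL^2/4}/(3e^2)$. Define

$$
\tilde f_0(y)=\varphi(y)\prod_{i=1}^ke^{\gamma v_i}\cosh u_i+2\gamma R^{-3}W(y).
$$

The first term is now the core, with $2^k$ components. Applying $\mathcal L$ multiplies it by

$$
\sum_i\big(1+u_i^2-2u_i\tanh u_i+(v_i-\gamma)^2\big)-d=-\frac{2\gamma}R\sum_i\eta_i+O(m^4/R^2).
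$$

It multiplies each remote component by $R^2(1+O(m^2/R))$. Consequently, on $U$ we have $\tilde f_0=1+o(1)$ and

$$
\frac R{2\gamma}\,\mathcal L\tilde f_0=\sum_{i=1}^k\big(-\eta_i+e^{\eta_i}S(\xi_i)\big)+o(1). \tag{S3}
$$

The minimum of $-\eta+e^\eta S$ over $\eta$ is $1+\log S$, attained at $\eta=-\log S$. On each interval $[jL,(j+1)L]$ with $0\le j<2m$, this minimum is:

- at least $-3$ everywhere;
- at least $3k-2$ at the endpoints;
- at most $-1$ at the midpoint, where $(3e^2)^{-1}\le S\le e^{-2}$.

Choose $H\ge4$ so that $-\eta+e^\eta/(3e^2)\ge3k$ for $|\eta|=H$. Consider the boxes

$$
\tilde Q=\{j_iL\le\xi_i\le(j_i+1)L,\ |\eta_i|\le H\ \text{ for all } i\}.
$$

There are at least $m^k$ of them, with disjoint interiors. The sum in (S3) is at least $1$ on $\partial\tilde Q$ and at most $-1$ at an interior point.

For even $d$, take $f=f_0$ and $\tilde f=\tilde f_0$.

*Step 5: odd dimensions.* Let $d=2k+1$, with last coordinate $z$. Place the centres of $f_0$ in $\{z=0\}$. The remote centres lie in the affine subspace $\{z=0,\ \sum_iv_i=R\}$, which has codimension two. Keep one copy of the remote components, and take the $m$ copies of the core obtained by rotating about this subspace through multiples of $2\pi/m$. Call the resulting mixture $f$. It is invariant under these rotations.

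Distinct cores are at distance at least $cR/m$. Hence, on $\{|(y,z)|\le3\}$ and with two derivatives,

$$
f(y,z)=e^{-z^2/2}f_0(y)+O(e^{-R}).
$$

Multiply every box by $[-2,2]$. Inequality (S2) persists with constant $0.07$. No concave bump meets the boundary of $Q^+\times[-2,2]$: Step 3 applies on the sides, and $\partial_z^2f>0$ on $|z|=2$. The strictly concave point of Step 3 remains strictly concave at $z=0$, with depth at least $R^{-2}/6$.

Construct $\tilde f$ from $\tilde f_0$ in the same way. Then

$$
\Delta\tilde f=e^{-z^2/2}\big(\mathcal L\tilde f_0+z^2\tilde f_0\big)+O(e^{-R}).
$$

By (S3), this is positive on the boundary of $\tilde Q\times[-2,2]$, and $\Delta\tilde f/\tilde f\le-1/R$ at an interior point. Rotation multiplies the number of boxes of each kind by $m$.

*Step 6: conclusion.* In either parity, there are at least $m^{\lceil d/2\rceil}$ boxes of each kind. The mixtures have at most $Cm$ components, with centres of norm at most $CR$. Take $m=\lfloor N/C\rfloor$ with $C\ge1$ sufficiently large. For large $N$, the centres have norm at most $N^{11}$, and $N^{-21}=o(R^{-2})$.

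By (S2), a maximizer of $f$ on each box $Q$ is a mode, and these modes are pairwise $\varepsilon$-separated. By Step 3, they lie in distinct concave bumps, and each $Q^+$ contains an entire concave bump of depth at least $\varepsilon$. Each $\tilde Q$ contains an entire Laplacian bump of $\tilde f$ of depth at least $\varepsilon$.

Finally, the boxes have diameter at most $5$. For every $|a|\le N^{-21}$, (S2) shows that $a\cdot x+\log f(x)$ still has an interior maximum in each $Q$. By (3), this gives the bound on $\mathsf A_\varepsilon(f)$. ∎

### A.2. Upper bound

We use two published bounds.

- **McMullen [11].** A polytope in $\mathbb R^{d+1}$ with $s$ facets has at most $Cs^{\lceil d/2\rceil}$ vertices.
- **Milnor [12].** A subset of $\mathbb R^d$ defined by simultaneous non-strict polynomial inequalities, whose degrees sum to $s\ge1$, has at most $Cs^d$ connected components.

**Proof of Lemma 2.** Write $f=\varphi\sum_je^{\ell_j}$, where

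$$
\ell_j(x)=\log w_j+x\cdot X_j-\tfrac12|X_j|^2 .
$$

Let $V$ be the cube $[-D-d,D+d]^d$ with each facet moved outwards by at most one. For $e_j\in[0,1]$ and large $T$, consider the polytope

$$
\{(x,t):x\in V,\ \ \ell_j(x)+e_j\le t\le T\ \text{ for all } j\}.
$$

A generic choice of these offsets makes it simple. It has at most $CN^{\lceil d/2\rceil}$ vertices, and the barycentric subdivision of its boundary has $(d+1)!$ simplices per vertex. Projecting the lower facets covers $V$ by at most $CN^{\lceil d/2\rceil}$ simplices. On each simplex there is an index $i$ such that

$$
h_j:=2+\ell_i-\ell_j\ge1\qquad\text{for all } j .
$$

Fix one simplex, with barycentric coordinates $s_0,\dots,s_d$. Since $|\nabla h_j|\le2D$, we can write

$$
h_j=c_j+\sum_{l=0}^da_{jl}s_l,\qquad c_j\ge1,\quad 0\le a_{jl}\le A:=CD^2,
$$

where $c_j$ is the least value of $h_j$ at a vertex.

Let $J=\lceil\log_2((d+1)A)\rceil$, and cut the range of each $s_l$ at $2^{-J},2^{1-J},\dots,\frac12$. At every point some $s_l$ is at least $1/(d+1)$, so these cuts produce at most $CJ^d$ cells. Fix one cell, and let $t_j$ be obtained from the formula for $h_j$ by substituting the lower endpoint for each $s_l$. The coordinates in $[0,2^{-J}]$ contribute at most $1\le c_j$ in total, and the others vary by a factor of at most two. Thus $t_j\le h_j\le2t_j$ on the cell.

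For $t>0$ and $0<\sigma<\frac12$, some polynomial of degree at most $C\log(1/\sigma)$ approximates $e^{-h}$ within $\sigma$ on $[t,2t]$, together with two derivatives. If $t\ge\log(1/\sigma)$, take zero. Otherwise, take a Taylor polynomial at the origin.

Apply this to each term of $Z=e^2\sum_je^{-h_j}$. We obtain a polynomial $P$ of degree at most $C\log(1/\sigma)$ with

$$
|\partial^\alpha(P-Z)|\le CND^2\sigma,\qquad|\alpha|\le2 .
$$

Moreover, $Z\ge1$, $|\partial^\alpha Z|\le(2D)^{|\alpha|}Z$, and $\log f=\ell_i-\frac12|x|^2+\log Z$. With $\sigma=c\delta/(ND^6)$, the function $\ell_i-\frac12|x|^2+\log P$ is the required model. ∎

**Proof of Lemma 3.** Let $g=q+\log P$ be the model.

(1) Put $\tilde H=\mathrm D^2g+\nabla g\,\nabla g^\top$. The same expression in $\log f$ equals $H_f$, so

$$
\|\tilde H-H_f\|\le C\Gamma\delta\le\varepsilon/(4d)\quad\text{on }K .
$$

The set $\{x\in K:\tilde H\preceq-\frac\varepsilon2I\}$ is therefore contained in $\{\lambda_1(H_f)\le0\}$ and contains $K\cap\{\lambda_1(H_f)\le-\varepsilon\}$. Each concave bump being counted contains one of its components.

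The matrix $P^2\tilde H$ has polynomial entries of degree at most $Cr$. Using principal minors, the set is thus defined by at most $C$ non-strict inequalities of degree at most $Cr$, and Milnor's bound applies. For Laplacian bumps, use $\{x\in K:\operatorname{tr}\tilde H\le-\varepsilon/2\}$.

(2) Let $x_1,x_2,\dots\in K$ be pairwise $\varepsilon$-separated modes. Let $K_j$ be the component of $\{x\in K:g(x)>g(x_j)-\varepsilon/2\}$ containing $x_j$. It is relatively open and path connected, and $\log f>\log f(x_j)-\varepsilon$ on it. Separation implies that the $K_j$ are disjoint.

The maximum of $g$ over the closure of $K_j$ is attained at a point of $K_j$. This point lies in the relative interior of a face $F$ of $K$, possibly $K$ itself. It therefore belongs to

$$
Z_F=\{x\in F:\ P\nabla q+\nabla P\ \text{ is orthogonal to all directions in }F\}.
$$

Any two points of a component of the semialgebraic set $Z_F$ are joined within it by a piecewise smooth path, so $g$ is constant on each component. Consequently, $K_j$ contains an entire component of some $Z_F$. There are at most $C$ faces, and each $Z_F$ has at most $Cr^d$ components by Milnor's bound.

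(3) By the area formula, the integral over $|a|\le\varepsilon$ of the number of solutions equals the left side of

$$
\int_{K\cap\{|\nabla\log f|\le\varepsilon\}}|\det\mathrm D^2\log f|
\ \le\ \int_{K\cap\{|\nabla g|\le2\varepsilon\}}|\det\mathrm D^2g|+C\delta\Gamma^{2d}.
$$

Nondegenerate solutions of $\nabla g=-a$ in $K$ are nondegenerate solutions of $P\nabla q+\nabla P+aP=0$. By Bézout's theorem, there are at most $(r+1)^d$ of them. A second use of the area formula bounds the right side by $Cr^d\varepsilon^d$. Divide by the volume of the ball. ∎

**Proof of Theorem 2.** All modes and bumps lie in $\{|x|\le D+d\}$. By (3), the critical points of $f_a$ correspond to the solutions of $\nabla\log f(x)=-a$. For such a solution, $x-a$ is a convex combination of the centres, so $x$ lies in the same ball.

On the cells of Lemma 2 we may take $\Gamma=CD^2$. Apply that lemma with $\delta=c_0(\varepsilon/\Gamma)^{2d}$, and sum the bounds of Lemma 3 over the cells. ∎

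### A.3. Kernel estimators

**Proof of Theorem 3.** The $N$ cubes $X_i+[-\sqrt d,\sqrt d]^d$ cover all modes and bumps. With $y=x-X_i$, write $f=w_i\varphi(y)Z(y)$, where

$$
Z(y)=\sum_j\frac{w_j}{w_i}\exp\Big(y\cdot(X_j-X_i)-\tfrac12|X_j-X_i|^2\Big).
$$

We have $Z\ge1$ on $\mathbb R^d$ and $|Z(y)|\le N\kappa\,e^{|\operatorname{Re}y|^2/2}$ on $\mathbb C^d$. By Cauchy's estimates, the Taylor polynomial of $Z$ of degree $C\log(N\kappa/\delta)$ gives a model of accuracy $\delta$ on the $i$th cube. The same estimates allow $\Gamma=C(N\kappa)^2$. Apply Lemma 3 to each cube. ∎

**Proof of Lemma 4.** Let $h$ be the Taylor polynomial of order $J$ of $\exp(-\sum_jp_jz^j/j)$. Its nonconstant coefficients have absolute sum at most $e^{1/2}-1<1$, so $h$ has no zeros in the closed unit disc.

Put $h^*(z)=z^M\overline{h(1/\bar z)}$. Then $h^*/h$ is a Blaschke product of degree $M$, so it takes the value $-1$ at exactly $M$ distinct points $e^{i\alpha_\nu}$. It follows that

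$$
h(z)+h^*(z)=\prod_{\nu=1}^M(1-ze^{-i\alpha_\nu}).
$$

Since $h^*=O(z^{J+1})$, comparing logarithms at the origin gives the prescribed power sums. Every power sum is a polynomial in the coefficients of $h+h^*$, which proves continuity. ∎

**Proof of Theorem 4.** By scaling, take bandwidth one. It suffices to treat $d=4$, since appending zero coordinates preserves modes. Notation in this proof is independent of Section A.1.

*Step 1: polar expansions.* Let $I_j$ be the modified Bessel functions. A planar Gaussian centred at polar position $(\varrho,\alpha)$ has the expansion

$$
e^{-(r^2+\varrho^2)/2}\sum_{j\in\mathbb Z}I_j(\varrho r)e^{ij(\theta-\alpha)} .
$$

For $j\ge1$, $x>0$ and $z\in\mathbb C$, we use the standard bounds

$$
\Big(\frac x{2j}\Big)^j\le I_j(x)\le e^x\Big(\frac{ex}{2j}\Big)^j,\qquad
|I_j(z)|\le I_j(|z|),\qquad
\frac{I_j'(x)}{I_j(x)}\le1+\frac jx. \tag{S4}
$$

The average of the Gaussians at the vertices of a regular $k$-gon of radius two is

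$$
A_k(r,\theta)=e^{-(r^2+4)/2}\sum_{j\in k\mathbb Z}I_j(2r)e^{ij\theta}.
$$

Its angular mean $A(r)=e^{-(r^2+4)/2}I_0(2r)$ has a nondegenerate maximum at some $r_*\in(1,2)$. Indeed, the product formula for $I_0$ shows that $\log A$ has negative second derivative as a function of $r^2$. Also, $(\log A)'=2I_1(2r)/I_0(2r)-r$ is positive at $1$ and negative at $2$.

*Step 2: the sample.* For a large integer $k$, set

$$
l=\lceil\sqrt k\rceil,\quad \rho=\frac k{2e^4},\quad m=\Big\lfloor\frac{\rho\sqrt k}4\Big\rfloor,\quad J=\lceil6\rho\sqrt k\rceil,\quad M=2J+1 .
$$

In $\mathbb R^2\times\mathbb R^2$, take the $kl$ vertices of the product of a regular $k$-gon and a regular $l$-gon, both of radius two. Add $M$ points $(\sqrt k\,e^{i\alpha_\nu},0)$, with angles to be chosen.

Use polar coordinates $(r,\theta)$ and $(t,\omega)$ in the two factors. The KDE is proportional to

$$
A_k(r,\theta)A_l(t,\omega)+\sum_{j\in\mathbb Z}p_jK_j(r,t)e^{ij\theta},
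$$

where

$$
p_j=\sum_\nu e^{-ij\alpha_\nu},\qquad K_j(r,t)=\frac{e^{-(r^2+t^2+k)/2}I_j(\sqrt k\,r)}{kl}.
$$

Let $F(r,t,\theta)$ be its value at $\omega=0$. For $t>0$, positivity of the Fourier coefficients shows that $A_l(t,\cdot)$ is maximal exactly on $(2\pi/l)\mathbb Z$. Thus each strict local maximum of $F$ with $r,t>0$ gives $l$ strict modes of the KDE.

Write $F=F_0(r,t)+E(r,t,\theta)$, where $F_0$ is the mean over $\theta$. The function $F_0$ does not depend on the angles $\alpha_\nu$. As $k\to\infty$, it converges to $A(r)A(t)$ locally uniformly on $\mathbb C^2$. Hence it has a local maximum $(r_0,t_0)\to(r_*,r_*)$, with Hessian uniformly negative definite.

*Step 3: free parameters.* For $b\in\mathbb C^m$ with all $|b_j|\le e^{-2k}$, prescribe

$$
p_j=\frac{b_j}{\rho^jK_j(r_0,t_0)}\quad(1\le j\le m),\qquad p_j=0\quad(m<j\le J).
$$

By (S4), $\rho^jK_j(r_0,t_0)\ge2^je^{-k}$ for $1\le j\le m$. So $\sum_{j=1}^J|p_j|\le e^{-k}$, and Lemma 4 supplies the angles.

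Consider the complex region

$$
|r-r_0|\le1/M,\qquad|t-t_0|\le1/M,\qquad|\operatorname{Im}\theta|\le\log\rho .
$$

There, (S4) bounds the three parts of $E$ as follows.

- The polygons contribute $O(e^{-3k})$, because $\rho^jI_j(4)\le e^{4-3j}$ for $j\ge k$.
- The terms $p_jK_je^{ij\theta}$ with $|j|>J$ contribute $O(M2^{-J})=O(e^{-3k})$, because $|p_j|\le M$ and $e\rho\sqrt k/|j|<\frac12$.
- The terms with $1\le|j|\le m$ contribute $O(Me^{-2k})$, because $|K_j(r,t)|\le CK_j(r_0,t_0)$.

By Cauchy's estimates, for $|r-r_0|,|t-t_0|\le1/(2M)$, the gradient of $E$ in $(r,t)$ is $O(M^2e^{-2k})$ and its Hessian is $O(M^3e^{-2k})$. Therefore the map

$$
s\longmapsto s-\mathrm D^2F_0(r_0,t_0)^{-1}\nabla_sF(s,\theta),\qquad s=(r,t),
$$

is a contraction of the complex ball of radius $CM^2e^{-2k}$ about $(r_0,t_0)$.

Its fixed point $s(\theta)$ is holomorphic and periodic in $\theta$, and continuous in $b$. For real $\theta$, it is real and is a nondegenerate local maximum of $F(\cdot,\theta)$. Throughout the strip, the critical value satisfies

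$$
\Psi(\theta):=F(s(\theta),\theta)=F_0(r_0,t_0)+E(r_0,t_0,\theta)+O(M^4e^{-4k}).
$$

*Step 4: forcing oscillation.* Let $\Psi_j$ be the Fourier coefficients of $\Psi$. Shifting the contour to $\operatorname{Im}\theta=-\log\rho$ gives

$$
\rho^j\Psi_j=b_j+\mathcal R_j(b),\qquad 1\le j\le m,
$$

where $\mathcal R$ is continuous and $|\mathcal R_j|\le Ce^{-3k}$. For large $k$, the map

$$
b\mapsto(0,\dots,0,e^{-3k})-\mathcal R(b)
$$

sends the polydisc $\{|b_j|\le e^{-2k}\}$ into itself. By Brouwer's theorem it has a fixed point, at which

$$
\Psi_1=\dots=\Psi_{m-1}=0,\qquad\Psi_m\ne0 .
$$

Thus $\Psi'$ is a nonzero real-analytic function orthogonal to all trigonometric polynomials of degree below $m$. By the Sturm–Hurwitz theorem, it changes sign at least $2m$ times on the circle. (Otherwise some such polynomial would have the same signs as $\Psi'$, contradicting orthogonality.) Hence $\Psi$, and therefore $F$, has at least $m$ strict local maxima.

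We have obtained $kl+M\le Ck^{3/2}$ distinct points whose KDE has at least $ml\ge ck^2$ strict modes. Given a large $n$, take $k=\lfloor cn^{2/3}\rfloor$ with $c$ small, and complete the sample with distinct points sufficiently far away. A small neighbourhood of each strict mode still contains a mode, so at least $cn^{4/3}$ modes remain. ∎
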